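# A LAW OF DEMAND AND A SELF-TUNING SCHEME FOR MANY COMPETING QUEUES WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A divisible channel carries any number of voice streams, each with a bound on its mean backlog, and a data stream whose mean backlog is to be minimized. Every stream is guaranteed a rate, and unused capacity is shared in fixed proportions. The traffic is stationary and ergodic, the streams overlap in time, and busy periods have a finite second moment. The mean backlogs are shown to obey a strict law of demand: up to sign, they form a strictly monotone operator of the guaranteed rates. As a result, a Robbins–Monro recursion with restarts, which uses no statistical information, converges almost surely to an optimal static policy for every target in the interior of the achievable region. For ordinary generalized processor sharing, where the proportions equal the rates, the optimal weights are shown to be unique and globally attracting under nondegenerate compound Poisson input with third moments, in heavy traffic, when all targets are comparable to the total backlog.

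## 1. INTRODUCTION:

Suppose that $K$ voice streams and one data stream wait in separate buffers for a common channel. Each voice stream tolerates a prescribed average delay, and the data should be delayed as little as these requirements permit. The operator would like to give each stream a fixed share of the channel, and to find the right shares by watching the buffers.

For one voice stream on a slotted channel, Nain and Ross [13] showed that it is optimal to allocate each slot by a biased coin. Computing the bias leads to the boundary value problem for two coupled processors [6]. Shwartz and Makowski [16] avoided this computation by raising the bias when the voice queue is long and lowering it when the queue is short. Their scheme is optimal, and it is also *self-tuning*: it converges to an optimal static policy. The proof rests on the fact that the mean voice backlog decreases with the bias, which follows by ordering sample paths.

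With several constraints, optimal averages can be obtained by alternating among priority rules, as in Altman and Shwartz [1], Bhattacharya, Georgiadis and Tsoucas [2], and Li and Neely [8]. These methods do not produce fixed shares. The fixed-share discipline is generalized processor sharing (GPS) [14]. Its weight selection and sample path comparisons have been studied for two classes [9, 18]. With more classes the ordering of sample paths fails, and a larger weight can even increase a stream's own mean backlog (Section 3).

This paper gives a substitute for that ordering, valid for any number of queues. A GPS weight does two jobs: it guarantees a rate, and it fixes a share of the unused capacity. Following Ramanan and Reiman [15], the two are given separate parameters $\alpha$ and $\beta$. Under assumptions (R1)–(R3) below, the mean backlogs $m_i$ then satisfy

$$\sum_i \frac{(\alpha_i-\alpha_i')\,\big(m_i(\alpha,\beta)-m_i(\alpha',\beta)\big)}{\beta_i}<0,\qquad \alpha\ne\alpha'. \tag{1.1}$$

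In economics such an inequality is called a *law of demand*. Here it yields a self-tuning optimal scheme for all interior targets. It also yields uniqueness and self-tuning for ordinary GPS in a heavy traffic regime.

Dupuis and Ramanan [5] described GPS by an oblique reflection. The observation behind (1.1) is that the total backlog does not depend on the parameters, and that on its level sets the reflection is *orthogonal* for a suitable inner product. The energy estimate of Moreau [12] and Tanaka [17] then applies. The restarts are adapted from the truncation device of Chen and Zhu [3].

The channel considered here is divisible. With Poisson arrivals and exponential packet lengths it is the many-queue version of the work-conserving coupled processors of [6]. No claim is made about slot-by-slot coin tossing.

Section 2 describes the model. The results for fixed rates are stated in Section 3 and the adaptive schemes in Section 4. The law of demand is proved in Section 5, the limiting rates are identified in Section 6, and convergence is established in Section 7. Section 8 treats ordinary GPS.

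The following notation is used. The classes form the set $I=\{0,\dots,K\}$, with $0$ for data. For $z$ in $\mathbb R^I$, put $z(S)=\sum_{i\in S}z_i$ and $|z|=\sum_i|z_i|$. The probability vectors on $I$ form the simplex $\mathcal A$, and those with positive entries form $\mathcal A^\circ$. For $\beta$ in $\mathcal A^\circ$, put $\langle y,z\rangle_\beta=\sum_i y_iz_i/\beta_i$, with norm $\|\cdot\|_\beta$.

## 2. MODEL AND ASSUMPTIONS:

*The traffic*

Work arrives in batches, which are vectors in $\mathbb R_+^I$, at a locally finite set of epochs on the real line. The server has unit speed.

**(R1):** The input is stationary and ergodic. Class $i$ brings work at rate $\rho_i>0$, and $\rho(I)<1$.

For $S\subseteq I$, let $W_S(t)$ be the stationary backlog of a unit server fed by the classes in $S$ alone [10]. Put $W=W_I$ and $b(S)=EW_S(0)$. A *busy period* is a maximal interval on which $W>0$. Let $\tau(t)$ be the length of the busy period containing $t$, or $0$ if there is none. Then $W(t)\le\tau(t)$.

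**(R2):** $E\tau(0)<\infty$.

This says that a typical busy period has a finite second moment. Say that classes $i$ and $j$ *meet* if $P[W_{\{i\}}(0)>0,\ W_{\{j\}}(0)>0]>0$.

**(R3):** The graph of meeting pairs is connected.

Given (R1), both conditions hold for compound Poisson input with finite second moments. In general no independence or mixing is required.

*The constrained problem*

The system is empty at time $0$. A policy $\pi$ divides at most one unit of service rate among the nonempty queues, on the basis of the past. With $x_i(t)$ the backlog of class $i$, put

$$J_i(\pi)=\limsup_{t\to\infty}\frac1t\,E\int_0^t x_i(s)\,ds .$$

By Little's law, bounds on $J_i$ express bounds on the mean delay per unit of work. Given $V_1,\dots,V_K$, the problem is

$$(P_V):\quad\text{Minimize } J_0(\pi)\text{ subject to } J_i(\pi)\le V_i,\quad 1\le i\le K.$$

No policy serves the classes in $S$ better than a server of their own, so $\sum_{i\in S}J_i(\pi)\ge b(S)$. These are the familiar inequalities describing the achievable region [4]. In particular, every feasible policy costs at least

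$$V_0:=b(I)-\sum_{i\ge1}V_i .$$

Hence *any policy with $J(\pi)=V:=(V_0,\dots,V_K)$ solves $(P_V)$*. The controller does not know $V_0$.

The target $V$ is called *interior* if $V(S)>b(S)$ for all nonempty $S\ne I$. For $K=1$ this says that $V_1$ lies strictly between its values under the two priority rules.

*The sharing policies*

Let $\alpha\in\mathcal A$ and $\beta\in\mathcal A^\circ$. When $S$ is the set of nonempty queues, the policy $(\alpha,\beta)$ uses the rates

$$r_i(S)=\alpha_i+\beta_i\,\frac{\alpha(S^c)}{\beta(S)}\quad(i\in S),\qquad r_i(S)=0\quad(i\notin S). \tag{2.1}$$

Ordinary GPS with weights $w$ is the case $\alpha=\beta=w$, for which $r_i(S)=w_i/w(S)$.

Starting from empty queues at the beginning of each busy period defines a stationary, piecewise linear process $x^{\alpha,\beta}$ whose entries sum to $W$. Put $m(\alpha,\beta)=Ex^{\alpha,\beta}(0)$. The entries of $m(\alpha,\beta)-V$ sum to zero.

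## 3. RESULTS FOR FIXED RATES:

**Theorem 3.1.** *Fix $\beta\in\mathcal A^\circ$ and $\alpha,\alpha'\in\mathcal A$, and put $y=x^{\alpha,\beta}-x^{\alpha',\beta}$. For every input path, every starting time $s$ of a busy period and every $t\ge s$,*

$$\int_s^t\langle\alpha-\alpha',y(u)\rangle_\beta\,du\le-\tfrac12\|y(t)\|_\beta^2 . \tag{3.1}$$

*Under (R1)–(R3), the strict inequality (1.1) holds.*

**Proof:** See Section 5.

**Theorem 3.2.** *Under (R1)–(R3), let $V$ be interior. Then $m(w,w)=V$ for some $w\in\mathcal A^\circ$. For every $\beta$ near $w$, the equation $m(\alpha,\beta)=V$ has exactly one solution $\alpha$, and this solution tends to $w$ as $\beta\to w$.*

**Proof:** See Section 6.

A first-order computation, not used later, shows why (3.1) is an integrated inequality and why $\beta$ is held fixed. Give queues 1, 2, 3 equal parameters, and favor queue 1 slightly. A long competition between queues 1 and 2 produces a difference $(-\delta,\delta,0)$. Now let queue 3 fill and queue 1 empty, then queue 1 fill and queue 2 empty, then queue 2 fill and queue 3 empty, all in quick succession. Each emptying splits one entry between the other two, giving

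$$(0,\tfrac\delta2,-\tfrac\delta2),\qquad(\tfrac\delta4,0,-\tfrac\delta4),\qquad(\tfrac\delta8,-\tfrac\delta8,0).$$

The favored queue is now the longer one. Under ordinary GPS, a fourth stream of very large weight can freeze this state for a long time, and the mean backlog of queue 1 then increases with its own weight.

## 4. IMPLEMENTATION BY STOCHASTIC APPROXIMATIONS:

The parameters with index $n$ are in force during $[n-1,n)$. At time $n$ the controller forms

$$Y_i(n)=\int_{n-1}^n\big(x_i(t)-V_i\big)\,dt\quad(1\le i\le K),\qquad Y_0(n)=-\sum_{i\ge1}Y_i(n).$$

Only the voice backlogs enter these quantities. Fix any $a>0$. The basic step is

$$\alpha(n+1)=\alpha(n)+\frac an\,Y(n). \tag{4.1}$$

Fix a list of vectors in $\mathcal A^\circ$ in which every rational vector of $\mathcal A^\circ$ occurs infinitely often. The first scheme starts with $\alpha$ and $\beta$ equal to the first entry, and applies (4.1) with $\beta$ unchanged. Whenever (4.1) would produce a negative rate, the scheme *restarts*: it sets both $\alpha$ and $\beta$ equal to the next entry.

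**Theorem 4.1.** *Under (R1)–(R3), let $V$ be interior. Almost surely, the number of restarts is finite, the parameters converge to a possibly random pair with $m(\alpha,\beta)=V$, and $t^{-1}\int_0^tx\,ds\to V$. Moreover $J=V$, so the scheme solves $(P_V)$.*

The second scheme has no restarts. It keeps an arbitrary $\beta$, and follows each step (4.1) by projection on $\mathcal A$ in the norm $\|\cdot\|_\beta$. Put $\rho_*=\min_i\rho_i$, and let $C_i\le\infty$ be the mean backlog of class $i$ when served alone at the constant rate $\rho_i+\rho_*/K$.

**Theorem 4.2.** *Under (R1)–(R3), for any $V_1,\dots,V_K$, the projected scheme converges almost surely to a nonrandom $\alpha^*$ which does not depend on $\alpha(1)$. Moreover,*

$$J_i=m_i(\alpha^*,\beta)\le V_i+\beta_i\max_{j\in I}\frac{(C_j-V_j)^+}{\beta_j},\qquad i\in I. \tag{4.2}$$

*If $m(\alpha,\beta)=V$ has a solution, then it is $\alpha^*$ and the scheme solves $(P_V)$. This is so for every $\beta$ when $V_j\ge C_j$ for all $j\in I$.*

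For compound Poisson input with covariance matrix $(\sigma_{ij})$ per unit time, $C_i=K\sigma_{ii}/(2\rho_*)$. These thresholds stay bounded as the load approaches one, while the total backlog grows without bound.

The third scheme uses ordinary GPS, with $w_i$ proportional to $e^{\theta_i}$ and $\theta_0=0$. With brackets denoting truncation to $[-R,R]$, it reads

$$\theta_i(n+1)=\Big[\theta_i(n)+\frac an\,Y_i(n)\Big]_{-R}^{R},\qquad 1\le i\le K. \tag{4.3}$$

**Theorem 4.3.** *For every $K$ and every $c\in(0,1)$ there is an $\varepsilon_0>0$ with the following property. Let the input be compound Poisson with jump measure $\Lambda$ and load $1-\varepsilon$, where $0<\varepsilon<\varepsilon_0$. Suppose that*

$$\rho_i\ge c,\qquad V_i\ge c/\varepsilon\quad(i\in I),\qquad\int|z|^3\,\Lambda(dz)\le 1/c,$$

*and that all eigenvalues of $(\sigma_{ij})$ are at least $c$. Then exactly one $w\in\mathcal A^\circ$ satisfies $m(w,w)=V$. With $R=1+\log(1/c)$, the weights generated by (4.3) converge to it almost surely from every starting point, and the scheme solves $(P_V)$.*

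**Proofs:** Theorems 4.1 and 4.2 are proved in Section 7, and Theorem 4.3 in Section 8.

Two questions are left open. No bound is obtained on the number of restarts in Theorem 4.1. Nor is it decided whether ordinary GPS weights are unique for Poisson input at every load.

## 5. SAMPLE PATH COMPARISONS:

**Lemma 5.1.** *Let $x$ follow a rule $r$ of the form (2.1), and let $x'$ follow such a rule $r'_u$ whose parameters are piecewise constant in the time $u$. Suppose that both receive the same input and are empty just before a busy period starts at $s$. If $S'(u)$ is the set of nonempty queues of $x'$, then within that busy period*

$$|x(t)-x'(t)|\le\int_s^t\big|r(S'(u))-r'_u(S'(u))\big|\,du .$$

**Proof:** The difference $y=x-x'$ is continuous and piecewise linear, and its entries sum to zero. Consider an interval on which the set $P=\{i:y_i>0\}$ and the two nonempty sets $S,S'$ are constant. Write $r_P(T)=\sum_{i\in P}r_i(T)$. Since $|y|=2y(P)$,

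$$\frac{d|y|}{du}\le2\big(r_P(S')-r_P(S)\big)+|r(S')-r'_u(S')|.$$

By (2.1), enlarging the nonempty set cannot raise the rate of a queue already in it. Passing from $S$ to $S\cup S'$ adds only classes outside $P$, so $r_P(S\cup S')\le r_P(S)$. Passing from $S'$ to $S\cup S'$ adds only classes in $P$, so the classes outside $P$ do not gain, and $r_P(S')\le r_P(S\cup S')$. The first term on the right is therefore nonpositive. Δ

The rule (2.1) is Lipschitz in $p=(\alpha,\beta)$ on compact subsets of $\mathcal A\times\mathcal A^\circ$. On such a set, therefore,

$$|x^p(t)-x^{p'}(t)|\le L\,|p-p'|\,\tau(t). \tag{5.1}$$

By (R2), $m$ is continuous.

**Proof of Theorem 3.1:** Write $x=x^{\alpha,\beta}$ and $x'=x^{\alpha',\beta}$. Within a busy period put

$$\kappa=\frac{\alpha(S^c)}{\beta(S)},\qquad\nu_i=(\alpha_i+\beta_i\kappa)\,1[x_i=0],$$

and define $\kappa',\nu'$ likewise. Then $r=\alpha+\kappa\beta-\nu$ in every coordinate, so

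$$\dot y=-(\alpha-\alpha')-(\kappa-\kappa')\beta+\nu-\nu' .$$

Both systems hold the same total work, so $\langle y,\beta\rangle_\beta=\sum_iy_i=0$. Also $x_i\nu_i=x_i'\nu_i'=0$. Hence

$$\frac{d}{dt}\,\tfrac12\|y\|_\beta^2=-\langle\alpha-\alpha',y\rangle_\beta-D,\qquad D:=\sum_i\frac{x_i'\nu_i+x_i\nu_i'}{\beta_i}\ge0. \tag{5.2}$$

Between busy periods $y=0$, and $D$ is set to $0$. Integration gives (3.1). Dividing the integrated identity by $t$ and letting $t\to\infty$ through idle times gives, by the ergodic theorem,

$$\langle\alpha-\alpha',\,m(\alpha,\beta)-m(\alpha',\beta)\rangle_\beta=-ED(0)\le0. \tag{5.3}$$

Suppose that equality holds for some $\alpha\ne\alpha'$. By (5.3), the function $\langle\alpha-\alpha',m(\cdot,\beta)\rangle_\beta$ is monotone along the segment joining them, and it is therefore constant there. Replace $\alpha,\alpha'$ by two distinct points of the open segment. They now have the same support $F$, and almost surely $D(t)=0$ for almost every $t$.

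At such a time in a busy period, a class in $F$ is empty in one system exactly when it is empty in the other. There are two cases.

(i): No class in $F$ is empty. Then $r=\alpha$ and $r'=\alpha'$. Put $T=I$.

(ii): Some class in $F$ is empty. Then $\kappa,\kappa'>0$, and $D=0$ forces $S=S'$. Put $T=S$.

Let $g_i=(\alpha_i-\alpha_i')/\beta_i$, and let $\bar g_T$ be its $\beta$-weighted mean over $T$. In both cases $\dot y_i=-\beta_i(g_i-\bar g_T)$ on $T$, and $\dot y_i=0$ elsewhere. Thus

$$\frac d{dt}\sum_ig_iy_i=-\sum_{i\in T}\beta_i(g_i-\bar g_T)^2 .$$

Since $y$ vanishes at both ends of a busy period, $g$ is constant on $T\supseteq S$ at almost every time. Since $x_i\ge W_{\{i\}}$, two classes that meet lie together in $S$ for a positive fraction of the time. By (R3), $g$ is constant on $I$. Finally $\sum_i\beta_ig_i=0$, so $g=0$, a contradiction. Δ

## 6. EQUILIBRIUM RATES-EXISTENCE AND UNIQUENESS:

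Call $\alpha^*\in\mathcal A$ an *equilibrium* for $\beta$ if

$$\langle\alpha-\alpha^*,\,m(\alpha^*,\beta)-V\rangle_\beta\le0\quad\text{for all }\alpha\in\mathcal A. \tag{6.1}$$

Every solution of $m(\alpha,\beta)=V$ is an equilibrium.

**Lemma 6.1.** *Under (R1)–(R3), each $\beta$ has exactly one equilibrium $\alpha^*(\beta)$. It depends continuously on $\beta$, and*

$$\langle\alpha-\alpha^*,\,m(\alpha,\beta)-V\rangle_\beta<0\quad\text{for all }\alpha\ne\alpha^*. \tag{6.2}$$

*The inequality in (4.2) holds. If $\alpha^*\in\mathcal A^\circ$, then $m(\alpha^*,\beta)=V$.*

**Proof:** The equilibria are the fixed points of the map which projects $\alpha+m(\alpha,\beta)-V$ on $\mathcal A$, so one exists by Brouwer's theorem. Adding (1.1) and (6.1) gives (6.2), which excludes a second one. Any limit of equilibria is an equilibrium, so uniqueness implies continuity.

Write $m=m(\alpha^*,\beta)$ and $\lambda=\max_i(m_i-V_i)/\beta_i$. By (6.1), this maximum is attained at every $i$ with $\alpha_i^*>0$. The entries of $m-V$ sum to zero, so $\lambda\ge0$, with equality only if $m=V$.

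Suppose $\lambda>0$. Then some $j$ has $m_j<V_j$, and consequently $\alpha_j^*=0$. This proves the last assertion. It also gives $\sum_{i\ne j}(\alpha_i^*-\rho_i)>\rho_*$, so that $\alpha_i^*>\rho_i+\rho_*/K$ for some $i$. That class is served at rate at least $\alpha_i^*$ whenever it is nonempty. Hence $V_i+\lambda\beta_i=m_i\le C_i$, which gives (4.2). Δ

**Proof of Theorem 3.2:** The first part is a standard fixed point argument; compare [11] for discriminatory processor sharing. For $\theta\in[-B,B]^I$, let $w$ be proportional to $(e^{\theta_i})$ and write $m=m(w,w)$. The map which truncates $\theta+m-V$ to this cube has a fixed point. At that point, $m_i>V_i$ implies $\theta_i=B$, and $m_i<V_i$ implies $\theta_i=-B$.

If $m\ne V$, both cases occur. The entries of $\theta$ then leave a gap of length at least $2B/K$. The set $S$ of classes above this gap is nonempty and proper, and $m(S)\ge V(S)$. Whenever $S$ holds work, it is served at rate at least $1-\eta$, where $\eta=Ke^{-2B/K}$. Going back to the last time at which $S$ held no work gives $\sum_{i\in S}x_i(t)\le W_S(t)+\eta\tau(t)$. Hence

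$$V(S)\le b(S)+\eta\,E\tau(0).$$

For large $B$ this contradicts the assumption that $V$ is interior. So $m(w,w)=V$.

Thus $\alpha^*(w)=w\in\mathcal A^\circ$, and the remaining statements follow from Lemma 6.1. Δ

## 7. CONVERGENCE OF THE ESTIMATES:

All three schemes are covered by one averaging lemma, of the type found in Kushner and Clark [7]. Let $\Theta$ be a compact convex subset of a finite-dimensional inner product space, with projection $\Pi$. Suppose that a Lipschitz map assigns to each $p\in\Theta$ a policy in $\mathcal A\times\mathcal A^\circ$, with stationary process $x^p$ and mean $m(p)$. Given an affine map $\ell$, put $F(p)=\ell(m(p))$ and consider

$$p(n+1)=\Pi\Big[p(n)+\frac an\,Z(n)\Big],\qquad Z(n)=\ell\Big(\int_{n-1}^nx(t)\,dt\Big). \tag{7.1}$$

**Lemma 7.1.** *Assume (R1) and (R2), and suppose that $p^*\in\Theta$ satisfies $\langle p-p^*,F(p)\rangle<0$ for all $p\ne p^*$. For almost every input path, the following statements hold for every non-idling policy which obeys (7.1) from some index $n_0$ on.*

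(1): *$p(n)\to p^*$ and $t^{-1}\int_0^tx\,ds\to m(p^*)$.*

(2): *For each $\eta>0$ there is an $N$, independent of the policy, such that if $n_0\ge N$ and $\|p(n_0)-p^*\|\le\eta$, then $\|p(n)-p^*\|\le3\eta$ for all $n\ge n_0$.*

**Proof:** By the ergodic theorem, (5.1) and the use of finite nets in $\Theta$, almost surely

$$\frac1t\int_0^t\tau\,ds\to E\tau(0),\qquad\sup_{p\in\Theta}\Big|\frac1t\int_0^tx^p\,ds-m(p)\Big|\to0. \tag{7.2}$$

Fix such a path. The integral of $\tau$ over a busy period $[s,e)$ is $(e-s)^2$, and by (7.2) it also equals $(e-s)E\tau(0)+o(e)$. Hence $\tau(t)^2=o(t)$. Under any non-idling policy $|x|\le W\le\tau$, so the controlled system is empty between busy periods.

Fix $\delta\in(0,1)$ and consider a block $n\le k<n'=\lceil(1+\delta)n\rceil$, with $n\ge n_0$. Below, constants do not depend on $\delta$, and all estimates are uniform in the policy. By (7.2), for large $n$,

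$$\frac an\sum_{n\le k<n'}\|Z(k)\|\le C\delta. \tag{7.3}$$

So the parameter moves by at most $C\delta$ in the block. Since $\Pi$ is nonexpansive,

$$\|p(n')-p^*\|^2\le\|p(n)-p^*\|^2+2\Big\langle p(n)-p^*,\ \frac an\sum_{n\le k<n'}Z(k)\Big\rangle+C\delta^2 .$$

By Lemma 5.1, $|x(t)-x^{p(n)}(t)|\le C\delta\tau(t)$ throughout the block, except in the busy period under way when it begins. That period contributes $o(n)$ to the integral of the difference. Thus (7.2) gives

$$\|p(n')-p^*\|^2\le\|p(n)-p^*\|^2+2a\delta\,\langle p(n)-p^*,F(p(n))\rangle+C\delta^2+o(1). \tag{7.4}$$

Given $\eta$, compactness yields a $\gamma>0$ such that $\langle p-p^*,F(p)\rangle\le-\gamma$ whenever $\|p-p^*\|\ge\eta$. Choose $\delta$ small and then $N$ large. By (7.3), a block starting after $N$ moves the parameter by at most $\eta$. By (7.4), if it starts outside the $\eta$-ball around $p^*$, it lowers the squared distance by at least $a\delta\gamma$.

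The endpoints of consecutive blocks therefore reach the $\eta$-ball. From then on they stay in the $2\eta$-ball, and all iterates stay in the $3\eta$-ball. This proves (2) and the convergence of $p(n)$. The convergence of the time averages follows by comparing $x$ with $x^{p^*}$ through Lemma 5.1 and (7.2). Δ

The time averages of $|x|$ are dominated by those of $\tau$, which are uniformly integrable. Their almost sure limits are therefore also limits in mean.

**Proof of Theorem 4.2:** Apply Lemma 7.1 with $\Theta=\mathcal A$, the inner product $\langle\cdot,\cdot\rangle_\beta$ and $Z=Y$. Since the entries of $m-V$ sum to zero, $F(\alpha)=m(\alpha,\beta)-V$, and the hypothesis is (6.2). The other statements follow from Lemma 6.1. If all $V_j\ge C_j$, then (4.2) gives $m\le V$, and hence $m=V$. Δ

**Proof of Theorem 4.1:** Fix an input path on which Lemma 7.1 holds for each of the countably many $\beta$ in the list.

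Take $w$ from Theorem 3.2. For a rational $\beta$ close enough to $w$, both $\beta$ and $\alpha^*(\beta)$ are close to $w$. Such a $\beta$ and an $\eta>0$ can thus be chosen so that $\|\beta-\alpha^*(\beta)\|_\beta\le\eta$, while the boundary of $\mathcal A$ is at distance more than $3\eta$ from $\alpha^*(\beta)$.

If there were infinitely many restarts, this $\beta$ would be selected at some index beyond the $N$ of Lemma 7.1(2). The projected recursion begun at that index would never touch the boundary of $\mathcal A$. Its projection would therefore never act, and it would coincide with (4.1) forever. No further restart would occur, which is a contradiction.

Now let $\beta$ be the last vector selected. From then on (4.1) stays in $\mathcal A$, so it coincides with (7.1). Hence $\alpha(n)\to\alpha^*(\beta)$, and the time averages of $x$ tend to $m(\alpha^*(\beta),\beta)$. By (4.1) the series $\sum_nY(n)/n$ converges, and Kronecker's lemma gives $n^{-1}\sum_{k\le n}Y(k)\to0$. So $m(\alpha^*(\beta),\beta)=V$. Uniform integrability yields $J=V$. Δ

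## 8. ORDINARY GPS IN HEAVY TRAFFIC:

The assumptions of Theorem 4.3 are now in force, with $\varepsilon$ small. Constants $C$ depend only on $c$ and $K$, and may change from line to line. The moment assumption gives $\sigma_{ij}\le C$ and $EW(0)^2<\infty$.

Two standard facts on compound Poisson queues are used. First, an input with mean $\varrho$ and variance $\sigma$ per unit time, served at rate $\gamma>\varrho$, has mean backlog $\sigma/(2(\gamma-\varrho))$. Second, given the past, the remaining length of the current busy period has mean $W/\varepsilon$. Consequently,

$$EW(0)\le C/\varepsilon,\qquad E\tau(0)=2EW(0)/\varepsilon\le C/\varepsilon^2,\qquad b(S)\le C\quad(S\ne I). \tag{8.1}$$

In particular $V$ is interior, and Theorem 3.2 provides a $w^*$ with $m(w^*,w^*)=V$.

For any such $w^*$, if $w_i^*>\rho_i$ then $c/\varepsilon\le V_i\le C/(w_i^*-\rho_i)$. Since the weights sum to one,

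$$|w^*-\rho|\le C\varepsilon. \tag{8.2}$$

Every solution therefore corresponds to a point of the box $[-R,R]^K$. All weights below come from this box, so $w_i\ge1/C$.

The first lemma controls weights far from $w^*$. It uses the decomposition bound of Zhang, Towsley and Kurose [19], whose short proof is included.

**Lemma 8.1.** *Put $s_i=\rho_i/w_i$ and $g_i=\log(\max_js_j/s_i)$. Then $g_i\,m_i(w,w)\le C$.*

**Proof:** For this proof, number the classes so that $s$ is nondecreasing. Fix $i$ with $\delta=\max_js_j-s_i>0$. For $l\le i$,

$$1\ge\rho(I)\ge\sum_{j<l}\rho_j+s_l\sum_{j\ge l}w_j+\delta\min_jw_j .$$

Hence the rates $\gamma_j=\rho_j+\delta/C$, with a suitable $C$, satisfy

$$\sum_{j\le l}\gamma_j+\frac{\gamma_l}{w_l}\sum_{j>l}w_j\le1,\qquad l\le i. \tag{8.3}$$

Let $Q_j$ be the stationary backlog of class $j$ served alone at rate $\gamma_j$. It will be shown by induction on $l\le i$ that $\sum_{j\le l}x_j\le\sum_{j\le l}Q_j$ at all times.

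If $x_l(t)=0$, the induction hypothesis suffices. Otherwise, let queue $l$ have last become nonempty at time $t-d$. If it has since received service at least $\gamma_ld$, then $x_l(t)\le Q_l(t)$, and the induction hypothesis again suffices. If not, each class $j>l$ has received at most $\gamma_ld\,w_j/w_l$. By (8.3), the classes $j\le l$ have then together received at least $d\sum_{j\le l}\gamma_j$. The inequality held just before $t-d$, when queue $l$ was empty, so it holds at $t$.

Taking means gives $m_i\le C/\delta$. Since $s_i\ge c$, also $g_i\le\delta/c$. Δ

The next two lemmas concern weights with $|w-\rho|\le C_1\varepsilon$, where $C_1$ depends only on $c$ and $K$. Put $u=w-w^*$. The lemmas show that changing the guaranteed rates has a much larger effect than changing the sharing proportions.

**Lemma 8.2.** $\ |m(w,w)-m(w,w^*)|\le C|u|/\varepsilon$.

**Proof:** Let $x=x^{w,w}$, with nonempty set $S$. On $S$ the two rules differ by at most $C|u|\,w(S^c)$. By Lemma 5.1, the left side is at most $C|u|$ times the mean integral of $w(S^c)$ over the elapsed part of the current busy period. By stationarity and Fubini's theorem, this mean equals the mean of $w(S^c)$ times the remaining length of the busy period, which is $E[w(S^c)W]/\varepsilon$.

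The stationary process $x_i^2$ has zero mean drift, so $2E[x_ir_i]=2\rho_im_i+\sigma_{ii}$. On $\{x_i>0\}$ one has $r_i=w_i/w(S)\ge w_i(1+w(S^c))$. Therefore

$$w_i\,E[x_i\,w(S^c)]\le(\rho_i-w_i)m_i+\sigma_{ii}/2\le C$$

by (8.1). Summing over $i$ gives $E[w(S^c)W]\le C$. Δ

**Lemma 8.3.** $\ \langle u,\,m(w,w^*)-V\rangle_{w^*}\le-|u|^2/(C\varepsilon^2)$.

**Proof:** By (5.3), the left side equals $-ED(0)$ for the two systems $(w,w^*)$ and $(w^*,w^*)$. Choose $k$ to maximize $|u_k|$, and put $N=\varepsilon^{-2}$. The aim is to produce a long excursion of queue $k$ while all other queues are nonempty.

For a constant $M$, let $f:[0,4]\to\mathbb R^I$ be linear between integers. At $0,1,2,3,4$, let $f_k$ take the values $0,0,-6M,0,-9M$. For $j\ne k$, let $f_j(0)=0$ and $f_j=12KM$ on $[1,4]$. Write $A(t)$ for the input during $(0,t]$. Let $G$ be the event that $W(0)\le M\sqrt N$ and

$$|A_i(t)-\alpha_it-\sqrt N f_i(t/N)|\le M\sqrt N\qquad(t\le4N,\ i\in I) \tag{8.4}$$

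for both $\alpha=w$ and $\alpha=w^*$.

By (8.1) and (8.2), $M$ can be chosen so that $P[W(0)\le M\sqrt N]\ge\frac12$ and $4N|\alpha-\rho|\le(M-1)\sqrt N$. Then $P(G)\ge1/C$ for small $\varepsilon$. Indeed, the input after time $0$ is independent of $W(0)$. Any sequence of admissible inputs with $\varepsilon\to0$ has a subsequence along which the covariances converge. Along it, the third moment bound and Donsker's theorem make $(A(Nt)-\rho Nt)/\sqrt N$ converge to a nondegenerate Brownian motion, which stays within distance less than $1$ of $f$ with positive probability.

Work on $G$, in either system. By time $t\le4N$, each class $l$ has received service at least

$$\alpha_lt+\inf_{s\le t}\big(A_l(s)-\alpha_ls\big)\ge\alpha_lt-10M\sqrt N.$$

So class $j$ has received at most $\alpha_jt+10KM\sqrt N$. By (8.4), all queues $j\ne k$ are nonempty throughout $[N,4N]$. During that interval, queue $k$ is served at exactly its guaranteed rate whenever it is nonempty.

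Let $\gamma=\min(w_k,w_k^*)$. Both versions of queue $k$ are dominated by a single queue $q$ which starts from $W(0)$, receives the input $A_k$, and is served at rate $\gamma$. By (8.4), $q$ is empty at some $t_1\in[N,2N]$ and at some $t_2\in[3N,4N]$. On $[t_1,t_2]$, the two versions are thus single queues $q^-\ge q^+$, served at rates $\gamma$ and $\gamma+|u_k|$, and empty at both ends. Their difference $z$ satisfies

$$\frac d{dt}\,\tfrac12z^2=|u_k|\,z-(\gamma+|u_k|)\,z\,1[q^+=0].$$

By (5.2), the subtracted term is at most $D$. By (8.4), both queues are nonempty on $[5N/2,3N]$, where $z$ therefore grows at rate $|u_k|$. Hence on $G$,

$$\int_0^{4N}D\,dt\ge|u_k|\int_{t_1}^{t_2}z\,dt\ge\frac{u_k^2N^2}{8}.$$

Taking expectations gives $ED(0)\ge|u|^2N/C$. Δ

**Proof of Theorem 4.3:** Let $\theta^*$ correspond to a solution $w^*$, and let $\theta\ne\theta^*$ in the box correspond to $w$. Write $m=m(w,w)$. It suffices to show that

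$$H:=\sum_{i\in I}(\theta_i-\theta_i^*)(m_i-V_i)<0. \tag{8.5}$$

Indeed, (8.5) excludes a second solution. Since $\theta_0=\theta_0^*=0$, it is also the hypothesis of Lemma 7.1 for the recursion (4.3), which gives convergence and $J=V$.

Adding a constant to all entries of $\theta-\theta^*$ leaves $H$ unchanged. Up to such a constant, $\theta-\theta^*=g-g^*$, where $g,g^*\ge0$ are the vectors of Lemma 8.1 for $w$ and $w^*$. That lemma gives

$$H\le\sum_ig_im_i+\sum_ig_i^*V_i-\sum_ig_iV_i\le C-\frac c\varepsilon\max_ig_i .$$

So $H<0$ unless $\max_ig_i\le C\varepsilon$.

In the remaining case, the ratios $\rho_i/w_i$ differ by factors at most $e^{C\varepsilon}$, and their $w$-weighted mean is $1-\varepsilon$. Hence $|w-\rho|\le C_1\varepsilon$ and $|u|\le C\varepsilon$. Up to a constant, $\theta_i-\theta_i^*=u_i/w_i^*+O(|u|^2)$. By (5.1) and (8.1), $|m-V|\le C|u|/\varepsilon^2$. Lemmas 8.2 and 8.3 now yield

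$$H\le\langle u,m-V\rangle_{w^*}+\frac{C|u|^3}{\varepsilon^2}\le-\frac{|u|^2}{C\varepsilon^2}+\frac{C|u|^2}{\varepsilon}.$$

The right side is negative for small $\varepsilon$, which proves (8.5). Δ
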